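# AN EXPONENTIAL LOWER BOUND FOR THE MTY DUALITY GAP REDUCTION AWAY FROM THE CENTRAL PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Tsuchiya proved that the Mizuno–Todd–Ye predictor-corrector (MTY P-C) algorithm reduces the normalized duality gap of a linear program with $n$ variables from $\mu_0$ to $\eta$ in $\mathcal O(T(\mu_0/\eta)+n^{3.5}\log(\bar\chi_A^*+n))$ iterations. Here $T(t)=\min\{n^2\log\log t,\log t\}$, and $\bar\chi_A^*$ is the scaling-invariant form of the condition number $\bar\chi_A$. They conjectured that the same bound holds for every primal-dual interior-point algorithm that attains, at each iteration, the gap reduction they had established for the MTY P-C algorithm. We show that this is false if the iterates may be far from the central path. We construct problems with $\log\bar\chi_A=\mathcal O(n\log n)$, and strictly feasible sequences that start on the central path and attain this reduction, which need $2^{\Omega(n)}$ iterations where the conjectured bound is polynomial in $n$. Over all sequences attaining the reduction, the worst-case coefficient of $\log\log(\mu_0/\eta)$ is $2^{\Theta(n)}$ rather than $n^2$. Our sequences are built for the purpose and do not come from a standard method. Their main ingredient is a polytope with $2^{\Omega(n)}$ vertices whose optimality gaps form a geometric progression of any prescribed ratio at most $1/2$, while $\bar\chi_A$ stays bounded independently of the ratio. We also prove the conjectured bound in two cases: when $A$ is integral and $\bar\chi^*_A$ is replaced by the largest subdeterminant, and when an affine scaling step of inverse polynomial length is feasible at every iterate.

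**Key words.** interior-point algorithms, primal-dual algorithms, lower bounds, affine scaling, condition number, circuit imbalance, scale-invariance, linear programming

**AMS subject classifications.** 65K05, 68Q25, 90C05, 90C51, 90C60

## 1. Introduction.

This paper is about the linear programming (LP) problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

together with its dual

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+s=c,\ s\ge0, \tag{1.2}$$

for data $A\in\Re^{m\times n}$, $b\in\Re^m$, and $c\in\Re^n$.

Tardos [17] showed that, for integral $A$, the number of arithmetic operations needed to solve (1.1) is polynomial in $n$ and $\log\Delta_A$, where $\Delta_A$ is the largest absolute value of a subdeterminant of $A$. Vavasis and Ye [18] removed the integrality assumption. Their layered least squares (LLS) algorithm takes $\mathcal O(n^{3.5}\log(\bar\chi_A+n))$ iterations, where $\bar\chi_A$ is a condition number defined for all real matrices. Lan, Monteiro, and Tsuchiya [10] obtained the same bound with the scaling-invariant number $\bar\chi_A^*$, and Dadush, Huiberts, Natura, and Végh [4] reduced it to $\mathcal O(n^{2.5}\log n\log(\bar\chi_A^*+n))$. Tardos's own framework has also been carried over to $\bar\chi_A$ [7], and finer bounds in terms of straight line complexity appear in [2, 6]. These results suggest that $\bar\chi_A^*$ can generally take the place of $\Delta_A$.

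Monteiro and Tsuchiya [13] found that the standard Mizuno–Todd–Ye predictor-corrector (MTY P-C) algorithm [12] comes close to such a bound without any special steps. From a well-centered point with duality gap $n\mu_0$, it reaches the gap $n\eta$ in

$$\mathcal O\big(T(\mu_0/\eta)+n^{3.5}\log(\bar\chi_A^*+n)\big),\qquad T(t)\equiv\min\{n^2\log\log t,\ \log t\}, \tag{1.3}$$

iterations. Their proof rests on an inequality, restated as (2.2) below, which bounds the gap reduction in one iteration by the residual of the affine scaling (AS) direction. In [13, section 6] they conjectured that (1.3) holds for any primal-dual interior-point algorithm that satisfies this inequality at every iteration. The conjecture does not mention a neighborhood of the central path. We know of no earlier work that decides it.

In this paper we disprove the conjecture in this generality and determine the size of the failure. For matrices with $\log\bar\chi_A=\mathcal O(n\log n)$, the inequality permits $2^{\Omega(n)}$ iterations where (1.3) is polynomial in $n$. The coefficient of $\log\log(\mu_0/\eta)$ can also be $2^{\Omega(n)}$, which matches an upper bound of $2^{\mathcal O(n)}$ that we prove for all matrices. Thus knowing that $\log\bar\chi_A=\mathcal O(n\log n)$ can improve at most the constant in the exponent.

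The iterates in our examples are chosen adversarially and are badly centered, and the matrices have long binary encodings. We show that poor centrality and long encodings are both necessary. The bound (1.3) does hold if an AS step of inverse polynomial length is feasible at every iterate. In particular, the conjecture is true if it is read as a statement about the usual neighborhoods of the central path. It is also true for arbitrary strictly feasible iterates if $A$ is integral and $\bar\chi_A^*$ is replaced by $\Delta_A$. This gives a complexity bound that is valid with $\Delta_A$ but fails by an exponential factor with $\bar\chi_A$.

The reason is a fact about polytopes which does not involve any algorithm. For integral $A$, the vertex coordinates of the feasible set take only polynomially many orders of magnitude, in terms of $n$ and $\log\Delta_A$, whatever $b$ is. This is the principle behind a lemma of Goemans (see [15]), and it is related to the preprocessing of Frank and Tardos [9]. We show that it has no analogue for $\bar\chi_A$. Our constructions adapt two ideas from other fields: Ben-Or's use of interpolation in arithmetic circuits (see [14]), and computation on values hidden in polynomials, as in Shamir [16] and Ben-Or, Goldwasser, and Wigderson [3].

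Two earlier exponential constructions are close in spirit but do not bear on the conjecture. The problems of Allamigeon, Benchimol, Gaubert, and Joswig [1] have doubly exponential $\bar\chi_A^*$ (see [4]), so (1.3) is exponential for them. The trajectories of Megiddo and Shub [11] pass near all vertices of a Klee–Minty cube, but without a guaranteed gap reduction between vertices.

The paper proceeds as follows. Section 2 gives the background, the conjecture, and our main results. Section 3 constructs the polytopes. Section 4 turns them into slow sequences and proves the lower bounds. Section 5 proves the upper bounds, and section 6 lists some remaining questions.

We write $e$ for the vector of ones. Products, quotients, powers, absolute values, and inequalities of vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm. For a matrix, $\|\cdot\|_\infty$ is the largest 1-norm of a row. Subvectors and column submatrices are written $x_J$ and $A_J$. Logarithms are natural unless a base is shown.

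## 2. Admissible sequences and main results.

This section defines the class of sequences covered by the conjecture and states our bounds for it.

### 2.1. The problem and the AS direction.

We assume the following.

**A.1.** There is a *strictly feasible* point, that is, a feasible $w=(x,y,s)$ with $x>0$ and $s>0$.

**A.2.** The matrix $A$ has rank $m<n$.

The duality gap of a strictly feasible $w$ is $x^Ts$, and $\mu=\mu(w)\equiv x^Ts/n$. The point is *central* if $xs=\mu e$. For every $\mu>0$ there is exactly one central point. The AS direction at $w$ solves

$$s\,\Delta x+x\,\Delta s=-xs,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta s=0 .$$

Put $x^{\rm a}\equiv x+\Delta x$, $s^{\rm a}\equiv s+\Delta s$, and $\delta\equiv(s/x)^{1/2}$. Following [13], define

$$Rx\equiv\frac{\delta x^{\rm a}}{\sqrt\mu},\qquad Rs\equiv\frac{\delta^{-1}s^{\rm a}}{\sqrt\mu},\qquad \varepsilon(w)\equiv\max_i\min\{|Rx_i|,|Rs_i|\}. \tag{2.1}$$

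The next identities are standard and need no centrality.

**LEMMA 2.1.** *At every strictly feasible point the following hold.*

(a) *$\delta^2x^{\rm a}=-\Delta s$, $\delta^{-2}s^{\rm a}=-\Delta x$, $\delta x^{\rm a}+\delta^{-1}s^{\rm a}=(xs)^{1/2}$, and $\|\delta x^{\rm a}\|^2+\|\delta^{-1}s^{\rm a}\|^2=x^Ts$.*

(b) *If $Au=b$, then $(\delta u)^T(\delta x^{\rm a})=\|\delta x^{\rm a}\|^2$, and hence $\|\delta(u-x^{\rm a})\|^2=\|\delta u\|^2-\|\delta x^{\rm a}\|^2$. The same holds for $u\in c+{\rm Im}(A^T)$ with $\delta^{-1}$ and $s^{\rm a}$ in place of $\delta$ and $x^{\rm a}$.*

*Proof.* The first three identities rewrite the first Newton equation, and the fourth then follows from $\Delta x^T\Delta s=0$. For (b), note that $\delta^2x^{\rm a}\in{\rm Im}(A^T)$ and $\delta^{-2}s^{\rm a}\in{\rm Ker}(A)$. ∎

### 2.2. Condition numbers.

With $D$ ranging over the positive diagonal matrices, let

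$$\bar\chi_A\equiv\sup_D\|A^T(ADA^T)^{-1}AD\|,\qquad \bar\chi_A^*\equiv\inf_D\bar\chi_{AD}\le\bar\chi_A.$$

A nonzero $h\in{\rm Ker}(A)$ is *elementary* if its support is minimal. The circuit imbalance $\kappa=\kappa_A$ is the largest ratio $|h_i/h_j|$ of nonzero entries of an elementary vector. We use the following known facts; see [13, Proposition 2.1] and [8, Proposition 3.1 and Lemma 2.1].

**PROPOSITION 2.2.** (a) *Over all bases $B$, the largest norm of $A_B^{-1}A$ is $\bar\chi_A$, and the largest absolute value of an entry of $A_B^{-1}A$ is $\kappa_A$. Thus $\kappa_A\le\bar\chi_A\le n\kappa_A$.*

(b) *Every $p\in{\rm Ker}(A)$ is a sum of at most $n$ elementary vectors $h$, each satisfying $hp\ge0$ and $|h|\le|p|$.*

### 2.3. The conjecture and the main results.

Fix $\beta\in(0,1/4]$. Implied constants, and the meaning of "sufficiently large," depend at most on $\beta$.

**DEFINITION.** A sequence $w^0,w^1,\dots$ of strictly feasible points, with $\mu_k\equiv\mu(w^k)$, is *admissible* if any two consecutive points satisfy

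$$\mu_{k+1}\le\min\left\{1-\sqrt{\frac\beta n},\ \frac{\sqrt n\,\varepsilon(w^k)}{\beta}\right\}\mu_k. \tag{2.2}$$

Its *iteration count* for a tolerance $\eta$ is the number of indices $k$ with $\mu_k>\eta$. We always take $\mu_0/\eta\ge16$.

Inequality (2.2) is (2.12) of [13], where it is proved for the MTY P-C algorithm. The conjecture asserts that it implies (1.3). The first term of (2.2) alone gives the classical bound $\mathcal O(\sqrt n\log(\mu_0/\eta))$. Our first theorem shows that this classical bound is attained over an exponentially long range of values of $\log(\mu_0/\eta)$.

**THEOREM 2.3.** *Let $d$ be sufficiently large and $n=6d+1$. There is a rational LP problem satisfying* A.1 *and* A.2*, with $\log\bar\chi_A=\mathcal O(n\log n)$, that has the following property. For every integer $l$ with $n^3\le l<2^d$, there are an admissible sequence starting at a central point and a tolerance $\eta$ such that*

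(a) *$\log(\mu_0/\eta)\le l$;*

(b) *every iterate satisfies $xs\ge16^{-l}\mu e$;*

(c) *the iteration count is at least $\sqrt n\,l/2$.*

For all these $l$, the bound (1.3) is $\mathcal O(n^{4.5}\log n)$. The conjecture therefore fails already for $l=n^5$, and it fails by an exponential factor for $l=2^d-1$.

**THEOREM 2.4.** *Let $d$ be sufficiently large and $n=6d+1$. For every integer $q\ge n$ there are a rational LP problem satisfying* A.1 *and* A.2*, an admissible sequence starting at a central point, and a tolerance $\eta$ such that $\log\bar\chi_A=\mathcal O(n\log n)$ uniformly in $q$, $\log\log(\mu_0/\eta)\ge q/2$, and the iteration count is at least*

$$2^{(n-7)/6}\log\log(\mu_0/\eta).$$

Since $q$ is arbitrary, (1.3) cannot be repaired by replacing its second term with any function of $n$ and $\bar\chi_A^*$ that is nondecreasing in $\bar\chi_A^*$. The next theorem has a weaker exponent, but its matrices are explicit, sparse, and much better conditioned.

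**THEOREM 2.5.** *Let $d$ be sufficiently large and $n=2d(d+1)+1$. There is a rational LP problem satisfying* A.1 *and* A.2*, with at most two nonzeros in each column of $A$ and $\bar\chi_A=\mathcal O(n^{3/2})$, on which an admissible sequence starting at a central point has iteration count at least $2^d$ for a tolerance with $\log\log(\mu_0/\eta)=\mathcal O(\sqrt n)$.*

The last theorem shows the limits of such examples.

**THEOREM 2.6.** *Under* A.1 *and* A.2*, the iteration count of an admissible sequence is*

(a) *at most $2^{\mathcal O(n)}\log\log(\mu_0/\eta)$ for every $A$;*

(b) *$\mathcal O(T(\mu_0/\eta)+n^{3.5}\log(\Delta_A+n))$ if $A$ is integral;*

(c) *$\mathcal O(T(\mu_0/\eta)+n^{2.5}\log(n\bar\chi_A^*/\theta))$ if, for some $\theta\in(0,1]$, the AS direction at every iterate satisfies $x+\theta\Delta x\ge0$ and $s+\theta\Delta s\ge0$.*

Part (a) shows that Theorem 2.4 is optimal up to the constant in the exponent. Part (b) proves the conjecture in its Turing model form, because $\log\Delta_A$ is at most a constant times the input size of $A$.

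Part (c) applies with $\theta=\sqrt{\beta/n}$ to any algorithm that attains (2.2) by a feasible AS step followed by an arbitrary gap-preserving correction. It also applies with $\theta=\sqrt{\gamma/n}$ in the neighborhood $xs\ge\gamma\mu e$, where Lemma 2.1(a) bounds $|\Delta x_i/x_i|$ and $|\Delta s_i/s_i|$ by $\sqrt{n/\gamma}$. Hence (1.3) holds for $\gamma=2^{-n}$. By Theorem 2.3 it fails for $\gamma=16^{-n^5}$, and the linear dependence on $\log(1/\gamma)$ is necessary up to exponentially large values of this quantity.

## 3. Well-conditioned polytopes with exponentially many scales.

In this section and the next, one variable is called $x_0$, and the objective is $c^Tx=x_0$.

**DEFINITION.** Such a problem has a *ladder* of height $l$ and ratio $\rho\in(0,1/2]$ if it satisfies A.1 and A.2, its feasible set is bounded, its optimal value is $0$, and it has vertices with objective values $t_k=t_0\rho^k>0$ for $k=0,\dots,l$. We let $H$ and $R$ be the maxima of $x_0$ and $\|x\|_\infty$ over the feasible set.

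A nonempty bounded primal feasible set implies dual strict feasibility, so only the primal half of A.1 needs checking.

For a given $\rho$, put $\rho_i\equiv\rho^{2^{i-1}}$. As $z$ ranges over $\{0,1\}^d$, the product

$$\prod_{i=1}^d\rho_i^{\,1-z_i} \tag{3.1}$$

takes the values $1,\rho,\dots,\rho^{2^d-1}$. A chain of $d$ stages with multipliers $1$ or $\rho_i$ would produce these values, but its elementary vectors would contain the tiny ratios (3.1). We instead obtain (3.1) from a cancellation that involves $b$ and does not occur in any elementary vector.

### 3.1. An explicit construction.

**PROPOSITION 3.1.** *For $d\ge2$ and rational $\rho\in(0,1/2]$, there is a rational problem with $n=2d(d+1)+1$ and at most two nonzeros per column that has a ladder of height $2^d-1$ and ratio $\rho$. It satisfies $t_0=1$, $H\le d^{\mathcal O(d)}$, and $\kappa_A=\mathcal O(d)$.*

*Proof.* For $j=0,\dots,d$, let $\lambda_j=d+j$ and $\omega_j=\prod_{k\ne j}\lambda_k/(\lambda_k-\lambda_j)$. The sign of $\omega_j$ is $(-1)^j$. By Lagrange's formula, $\sum_j\omega_jP(\lambda_j)=P(0)$ for every polynomial $P$ of degree at most $d$.

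The variables are $x_0$ and $u_{ji},v_{ji}$ for $0\le j\le d$ and $1\le i\le d$. With the abbreviation $f_{ji}=(1+1/\lambda_j)u_{ji}+(1+\rho_i/\lambda_j)v_{ji}$, the equations are

$$u_{j1}+v_{j1}=|\omega_j|\lambda_j^d,\qquad u_{ji}+v_{ji}=f_{j,i-1}\quad(i\ge2),\qquad x_0=\sum_{j=0}^d(-1)^jf_{jd}.$$

The feasible set is bounded, and $H\le\sum_j|\omega_j|(\lambda_j+1)^d\le d^{\mathcal O(d)}$. The variable $x_0$ and any one variable from each pair $(u_{ji},v_{ji})$ form a basis. Given $z\in\{0,1\}^d$, choose $u_{ji}$ if $z_i=1$ and $v_{ji}$ otherwise. The basic solution is feasible and has

$$x_0=\sum_j\omega_j\prod_i\big(\lambda_j+\rho_i^{1-z_i}\big)=\prod_i\rho_i^{1-z_i}.$$

Consider the vertex for $z=e$, where $x_0=1$. Making all $v_{ji}$ slightly positive gives a strictly feasible point. Replacing $u_{01}$ by $v_{01}$ in the basis lowers $x_0$ by $\omega_0(1-\rho)(d+1)^{d-1}>1$ and keeps the other variables nonnegative. Hence the optimal value is $0$.

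It remains to bound $\kappa_A$. Regard the rows as nodes and each pair as two parallel arcs with gains in $[1,1+1/d]$. Merging parallel arcs gives a tree of diameter $2d$. Call a complete pair, or the column of $x_0$, an *end*. The two gains of a pair differ, so an end can create any excess at one of its nodes and none elsewhere.

A set of columns containing at most one end is independent, as one sees by removing leaves. The support of an elementary vector is connected and minimal, so it consists of two ends and a possibly empty path between them. Along the path, flows change by a factor of at most $(1+1/d)^{2d}=\mathcal O(1)$. The gains in a pair differ by between $1/(4d)$ and $1/d$, so its two entries are $\Theta(d)$ times the excess that it creates, in absolute value. Thus $\kappa_A=\mathcal O(d)$. ∎

### 3.2. A construction of linear size.

The next construction uses six variables per stage. It hides a number $a_j$ in the three values $a_j+kf_j$, $k=1,2,3$. In this subsection $(\omega_1,\omega_2,\omega_3)=(3,-3,1)$, so that

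$$\sum_k\omega_k=1,\qquad\sum_k\omega_kk=\sum_k\omega_kk^2=0. \tag{3.2}$$

Let $\mathcal W=\{1,\dots,d\}\times\{1,2,3\}$, $m=3d+1$, and $n=6d+1$. Define linear maps $U:\Re^{d+1}\times\Re^d\to\Re^{\{0\}\cup\mathcal W}$ and $V:\Re^{\mathcal W}\to\Re^d\times\Re^d$ by

$$U(a,f)_0=a_{d+1},\qquad U(a,f)_{jk}=a_j+kf_j,$$

$$Vu=(p,p'),\qquad p_j=\sum_k\omega_ku_{jk},\qquad p'_j=\sum_k\omega_kk\,u_{jk}.$$

For $G\in\Re^{(2d+1)\times2d}$ and $\bar a\in\Re^{d+1}$, consider the equations

$$(x_0,\ u+v)=U\big((\bar a,e)+GVu\big) \tag{3.3}$$

in the variables $x_0\in\Re$ and $v,u\in\Re^{\mathcal W}$. Their matrix and right-hand side are

$$A(G)=[\,I_m\mid E-UGV\,],\qquad b=U(\bar a,e),$$

where $Eu=(0,u)$.

Let $G_{11}\in\Re^{(d+1)\times d}$ be the block of $G$ that maps $p$ to $a$, and let $\mathcal G_0=\{G:G_{11}=0\}$. The small multipliers will be placed in $G_{11}$, and the other blocks will be generic.

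Up to sign, the $m\times m$ minors of $A(G)$ are the square minors

$$F_{IJ}(G)\equiv\det\,(E-UGV)_{IJ},\qquad I\subseteq\{0\}\cup\mathcal W,\quad J\subseteq\mathcal W,\quad|I|=|J|,$$

the empty minor being $1$. Each $F_{IJ}$ is a polynomial with integer coefficients and degree at most $m$. It is affine in each entry of $G$, since that entry multiplies a matrix of rank one. The key fact is that setting $G_{11}=0$ makes no additional minor vanish identically.

**LEMMA 3.2.** *If $F_{IJ}$ is not the zero polynomial, then it does not vanish identically on $\mathcal G_0$.*

*Proof.* Put $I'=I\setminus J$, $J'=J\setminus I$, and $r=|I'|=|J'|$. Let $U'$ consist of the rows of $U$ in $I'$, and $V'$ of the columns of $V$ in $J'$. The rows of $E_{IJ}$ in $I'$ and its columns in $J'$ are zero. Hence both $U'$ and $V'$ have rank $r$, for otherwise $F_{IJ}$ would vanish for every $G$.

Let $X$ be the row space of $U'$ and $Y$ the column space of $V'$. Put

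$$X_0=X\cap(\Re^{d+1}\times\{0\}),\qquad Y_0=Y\cap(\Re^d\times\{0\}).$$

Row $(j,k)$ of $U$ equals $(1,k)$ on the coordinates $(a_j,f_j)$ and is zero elsewhere. So $X_0$ has one dimension for each $j$ that occurs twice in $I'$, one more if $0\in I'$, and no others. This gives $\dim X_0\le\lceil r/2\rceil$. In the same way, $\dim Y_0\le\lfloor r/2\rfloor$.

Take a basis $\xi_1,\dots,\xi_r$ of $X$ that begins with a basis of $X_0$, and a basis $\psi_1,\dots,\psi_r$ of $Y$ that ends with a basis of $Y_0$. By the dimension count, no $i$ has both $\xi_i\in X_0$ and $\psi_i\in Y_0$. Extend these to bases of the ambient spaces that contain bases of $\Re^{d+1}\times\{0\}$ and $\Re^d\times\{0\}$, respectively.

Let $G$ represent the bilinear form that is $1$ on the pairs $(\xi_i,\psi_i)$ and $0$ on all other pairs of basis vectors. Then $G\in\mathcal G_0$ and $\det(U'GV')\ne0$. Factoring a scalar $t$ out of the rows in $I'$ gives

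$$F_{IJ}(tG)=\pm t^r\det(U'GV')+\text{terms of higher order in }t,$$

which is nonzero for small $t\ne0$. ∎

Now set

$$\sigma=\frac1{1000d},\qquad\varphi=\Big(\frac\sigma{16}\Big)^n,\qquad\tau=\frac{\sigma\varphi}{2^{m+1}n^2}.$$

Since $\|U\|_\infty=4$ and $\|V\|_\infty=12$, we have

$$\|UGV\|_\infty\le96d\sigma<0.1\quad\text{whenever all entries of $G$ lie in }[-\sigma,\sigma]. \tag{3.4}$$

**LEMMA 3.3.** *There is a rational $G^\circ\in\mathcal G_0$, with entries in $[-\sigma,\sigma]$, that has the following property. Let $G$ be obtained from $G^\circ$ by filling the block $G_{11}$ with arbitrary entries from $[0,\tau]$. Then every nonzero polynomial $F_{IJ}$ satisfies*

$$|F_{IJ}(G^\circ)|\ge\varphi,\qquad|F_{IJ}(G)-F_{IJ}(G^\circ)|\le\varphi/2. \tag{3.5}$$

*Consequently, $\kappa_{A(G)}\le2^{m+1}/\varphi=n^{\mathcal O(n)}$.*

*Proof.* Draw the free entries of $G^\circ\in\mathcal G_0$ independently and uniformly from $[-\sigma,\sigma]$. For one such entry $\zeta$ and real numbers $\alpha\ne0$ and $\alpha'$,

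$$\mathbb E\,|\alpha\zeta+\alpha'|^{-1/2}\le\mathbb E\,|\alpha\zeta|^{-1/2}=2(\sigma|\alpha|)^{-1/2}.$$

By Lemma 3.2, a nonzero $F_{IJ}$ restricts to a nonzero polynomial on $\mathcal G_0$. Choose a monomial of maximal degree in the restriction, and integrate over its variables one at a time. By the inequality above, each integration replaces the polynomial by a partial derivative at the cost of a factor $2\sigma^{-1/2}$. The last derivative is a nonzero integer. Hence

$$\mathbb E\,|F_{IJ}(G^\circ)|^{-1/2}\le(4/\sigma)^{m/2}.$$

There are at most $2^n$ minors. Summing over the nonzero ones, we find a $G^\circ$ at which each has absolute value at least $4^{-n}(\sigma/4)^m>\varphi$. By continuity, $G^\circ$ may be taken rational with the bound $\varphi$.

By (3.4), $|F_{IJ}|\le2^m$ on the cube of matrices with entries in $[-\sigma,\sigma]$. Since $F_{IJ}$ is affine in each entry, its partial derivatives on this cube are at most $2^m/\sigma$ in absolute value. Changing at most $n^2$ entries by at most $\tau$ therefore changes it by at most $\varphi/2$.

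Thus every maximal minor of $A(G)$ is zero or has absolute value in $[\varphi/2,2^m]$. Cramer's rule and Proposition 2.2(a) give the bound on $\kappa$. ∎

**PROPOSITION 3.4.** *For $d\ge1$ and rational $\rho\in(0,1/2]$, there is a rational problem with $n=6d+1$ that has a ladder of height $2^d-1$ and ratio $\rho$. Uniformly in $\rho$, it satisfies $H\le R\le5$, $\log(1/t_0)=\mathcal O(n^2\log n)$, and $\log\bar\chi_A=\mathcal O(n\log n)$.*

*Proof.* Define $\bar a$ and $G_{11}$ by requiring that, for every $p\in\Re^d$, the vector $a=\bar a+G_{11}p$ solve

$$a_1=1,\qquad a_{j+1}=\tau\big(\rho_ja_j+(1-\rho_j)p_j\big),\quad j=1,\dots,d. \tag{3.6}$$

Explicitly, $\bar a_j=\prod_{k<j}(\tau\rho_k)$, and $(G_{11})_{ji}=\tau(1-\rho_i)\prod_{i<k<j}(\tau\rho_k)$ for $i<j$, the other entries being zero. These entries lie in $[0,\tau]$. Take the remaining blocks of $G$ from $G^\circ$, and minimize $x_0$ over the nonnegative solutions of (3.3). Lemma 3.3 and Proposition 2.2(a) give the bound on $\bar\chi_A$.

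Write the rows of (3.3) in $\mathcal W$ as $u+v=b_{\mathcal W}+Mu$. Here $e\le b_{\mathcal W}\le4e$ and $\|M\|_\infty<0.1$. Together with (3.4) for row $0$, this shows that all feasible points satisfy $\|x\|_\infty\le5$.

For a diagonal matrix $Z$ with entries in $[0,1]$, the equation $u=Z(b_{\mathcal W}+Mu)$ has a unique solution. It satisfies $\|u\|_\infty\le5$, and so $b_{\mathcal W}+Mu\ge e/2$. It determines a solution $x(Z)$ of (3.3), continuous in $Z$, with

$$u\ge0,\qquad v=(I-Z)(b_{\mathcal W}+Mu)\ge0.$$

If $Z$ has entries in $\{0,1\}$, then $x(Z)$ is basic, since it is the only solution of (3.3) with $3d$ prescribed coordinates equal to zero.

Given $z\in\{0,1\}^d$, let the entry of $Z$ at $(j,k)$ be $z_j$, and put $(a,f)=(\bar a,e)+GVu$. Then $u_{jk}=z_j(a_j+kf_j)$, and (3.2) gives

$$p_j=z_ja_j,\qquad p'_j=0.$$

Because $p'=0$, we have $a=\bar a+G_{11}p$. So (3.6) yields

$$x_0=a_{d+1}=\tau^d\prod_j\rho_j^{1-z_j}.$$

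These are the required vertices, with $t_0=\tau^d$. The point $x(\lambda I)$ is strictly feasible when $\lambda<1$ is close to $1$.

Finally, consider the entries of $UG^\circ V$ in row $0$ and columns $(1,1)$ and $(1,2)$. They are $3$ and $-6$ times the same free entry of $G^\circ$. By (3.5) for $1\times1$ minors, one of the corresponding entries of $UGV$ is at most $-\varphi/2$. Let $Z$ be $1$ at that column and $0$ elsewhere. Then $x(Z)$ has $x_0\le\tau-\varphi/4<0$. By continuity, some $x(Z)$ is feasible with $x_0=0$, so the optimal value is $0$. ∎

## 4. Proofs of the lower bounds.

We first show that each vertex of a ladder gives strictly feasible points at which $\varepsilon(w)$ is large. We then string these points together. Lemmas 4.1 and 4.2 refer to any problem with a ladder, and $x^*$ denotes an optimal solution.

**LEMMA 4.1.** *Let $v$ be a vertex with objective value $t>0$, and let $2t\le g\le H/(16n)$. There is a strictly feasible $w$ with duality gap $g$ such that*

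$$\varepsilon(w)\ge Rx_0=Rs_0\ge\frac12\sqrt{\frac{nt}g},\qquad xs\ge\frac{t^3}{16n^4\kappa^2R^3}\,\mu e. \tag{4.1}$$

*Proof.* Let $x^c$ maximize $\sum_j\log x_j$ over the feasible set, and put $\bar s=(nx^c)^{-1}$. Then $\bar s\in{\rm Im}(A^T)$, so $\bar s^Tx=1$ and $x\le nx^c$ for every feasible $x$. In particular, $x_0^c\ge H/n\ge16g$. Define

$$\lambda=t/x_0^c\le1/32,\qquad\bar x=(1-\lambda)x^*+\lambda x^c,$$

$$x(\zeta)=(1-\zeta)v+\zeta\bar x,\qquad s=c+(g-t)\bar s .$$

For $\zeta\in(0,1]$ the pair $(x(\zeta),s)$ is strictly feasible, with $x_0=t$, $s_0\ge1$, and duality gap $g$. We look for a $\zeta$ at which $x_0^{\rm a}=t/2$.

At $\zeta=1$ we have $x^*\le\bar x/(1-\lambda)$ and $x_0^*=0$. Hence $\|\delta x^*\|^2\le(g-t)/(1-\lambda)^2$. By Lemma 2.1,

$$\|\delta x^{\rm a}\|^2=g-\|\delta^{-1}s^{\rm a}\|^2\ge g-\|\delta^{-1}c\|^2\ge g-t .$$

Using Lemma 2.1(b) once more,

$$\frac{(x_0^{\rm a})^2}t\le\|\delta(x^*-x^{\rm a})\|^2\le g\big((1-\lambda)^{-2}-1\big)\le3\lambda g\le\frac{3t}{16}.$$

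Thus $x_0^{\rm a}<t/2$ at $\zeta=1$.

Next let $B$ be a basis for $v$; it contains the index $0$. For $j\notin B$ we have $x_j(\zeta)\le\zeta nR$ and $s_j\ge g/(2nR)$. Since $\|\delta x^{\rm a}\|^2\le g$, it follows that $|x_j^{\rm a}|\le nR\sqrt{2\zeta}$. As $x^{\rm a}-v\in{\rm Ker}(A)$, Proposition 2.2(a) gives

$$|x_0^{\rm a}-t|\le\kappa\sum_{j\notin B}|x_j^{\rm a}|\le n^2\kappa R\sqrt{2\zeta}.$$

So $x_0^{\rm a}\ge t/2$ at $\zeta_0=t^2/(8n^4\kappa^2R^2)<1$.

By continuity, $x_0^{\rm a}=t/2$ for some $\zeta\in[\zeta_0,1]$. At this point $Rx_0=\frac12\sqrt{ts_0/\mu}$, and Lemma 2.1(a) gives $Rs_0=Rx_0$. Finally, $x_js_j\ge\zeta\lambda(g-t)/n\ge\zeta_0\lambda\mu/2$ for every $j$, and $\lambda\ge t/R$. ∎

The next lemma lets the sequence start on the central path.

**LEMMA 4.2.** *Let $w$ be central with $\mu\ge2H$. Then $|Rs|\le Rx$, and a step from $w$ to any strictly feasible point with duality gap at most $H$ satisfies* (2.2).

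*Proof.* At a central point, $Rs=xs^{\rm a}/\mu=-\Delta x/x$ and $Rx=e-Rs$. Also,

$$c^T\Delta x=(s^{\rm a})^T\Delta x=-\mu\|Rs\|^2.$$

If $Rs\neq0$, then $x+\Delta x/\|Rs\|$ is feasible, which forces $\mu\|Rs\|\le H$. Hence $|Rs|\le e/2\le Rx$ and $\varepsilon(w)=\|Rs\|_\infty$.

Every feasible $x'$ satisfies

$$\sum_j\frac{x'_j}{x_j}=\frac{s^Tx'}\mu=n+\frac{x'_0-x_0}\mu\le n+1.$$

Choosing $x'$ with $x_0'=H$, we obtain $H=(s^{\rm a})^T(x'-x^*)\le2(n+1)\mu\,\varepsilon(w)$. So $n$ times the right-hand side of (2.2) is at least $\min\{n\mu/2,\ 2nH/(n+1)\}\ge H$. ∎

**PROPOSITION 4.3.** *Suppose that the problem has a ladder of ratio $\rho$ and height $l>k_0\equiv\lceil\log_2(32n)\rceil$. Let $\mu_0\ge2H$ and $\eta=2t_l/n$. There is an admissible sequence, starting at the central point with parameter $\mu_0$, whose iteration count is at least*

(a) *$\sqrt n\,(l-k_0)$ if $\rho=1/2$;*

(b) *$q(l-k_0)$ if $\rho=2^{-2^q}$ for an integer $q\ge1$.*

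*In both cases, every iterate satisfies the second inequality of* (4.1) *with $t=t_l$.*

*Proof.* Since $t_0\le H$, we have $2t_{k_0}\le H/(16n)$. All gaps chosen below are at most $2t_{k_0}$, so Lemma 4.2 covers the first step. At a point given by Lemma 4.1,

$$\sqrt n\,\varepsilon(w)/\beta\ge2n\sqrt{t/g}. \tag{4.2}$$

(a) Put $g_1=2t_{k_0}$ and $g_{j+1}=(1-\sqrt{\beta/n})g_j$. As long as $g_j>2t_l$, there is a $k\le l$ with $2t_k\le g_j\le4t_k$. Let $w^j$ be the point of Lemma 4.1 for $t_k$ and $g_j$. By (4.2), the second term of the minimum in (2.2) is at least $n$, so (2.2) holds with equality. At the first $j$ with $g_j\le2t_l$, end with the central point of gap $g_j$.

Because $1-\alpha\ge4^{-\alpha}$ on $[0,1/2]$, we have $g_{j+1}\ge2^{-1/\sqrt n}g_j$. The count follows.

(b) For $k=k_0+1,\dots,l$ in turn, use the $q$ points of Lemma 4.1 for $t_k$ and the gaps

$$g=2^{2^i}t_k,\qquad i=q,q-1,\dots,1 .$$

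The first of these gaps is $t_{k-1}$ and the last is $4t_k$. End with the central point of gap $t_l$. Each step from one of the listed points multiplies the gap by at most $\sqrt{t_k/g}\le1/2$. By (4.2), the sequence is admissible. ∎

*Proof of Theorem* 2.3. Take the problem of Proposition 3.4 with $\rho=1/2$. It has a ladder of every height $l<2^d$. Apply Proposition 4.3(a) with $\mu_0=2H$. For $l\ge n^3$ and large $n$,

$$\log(\mu_0/\eta)=\log(nH/t_l)=l\log2+\mathcal O(n^2\log n)\le l .$$

The factor multiplying $\mu e$ in (4.1) is at least $8^{-l}2^{-\mathcal O(n^2\log n)}\ge16^{-l}$, and $l-k_0\ge l/2$. ∎

*Proof of Theorem* 2.4. Use Proposition 3.4 with $\rho=2^{-2^q}$, and Proposition 4.3(b) with $l=2^d-1$ and $\mu_0=2H$. For large $d$,

$$\log(\mu_0/\eta)=(2^d-1)2^q\log2+\mathcal O(n^2\log n)\in[2^q,2^{q+d}].$$

Since $d\le q/6$, we get $q/2\le\log\log(\mu_0/\eta)\le q$. The iteration count is at least $q(2^d-1-k_0)\ge2^{d-1}q$, and $d-1=(n-7)/6$. ∎

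*Proof of Theorem* 2.5. Use Proposition 3.1 with $\rho=1/2$, and Proposition 4.3(a) with $l=2^d-1$ and $\mu_0=2H$. Then $\log(\mu_0/\eta)=\mathcal O(2^d)$ and $\bar\chi_A\le n\kappa_A=\mathcal O(n^{3/2})$. The count is at least $\sqrt n\,(l-k_0)\ge2^d$. ∎

The finite termination procedure of [13, subsection 2.4] does not shorten these sequences. It succeeds only by producing an optimal $x$ that is positive at every index with $|Rs_i|\le|Rx_i|$. At each of our iterates except possibly the last, $0$ is such an index, whereas $x_0=0$ at every optimal solution.

Algorithms that use no neighborhood are usually controlled by the primal-dual potential

$$\Phi(w)=(n+\sqrt n)\log x^Ts-\sum_i\log(x_is_i).$$

Requiring it to decrease does not restore the conjecture.

**COROLLARY 4.4.** *For infinitely many $n$, there are a problem with $\log\bar\chi_A=\mathcal O(n\log n)$ and an admissible sequence starting at a central point such that $\Phi$ decreases by at least $1$ in every step, and the iteration count is $2^{\Omega(n)}$ for a tolerance with $\log\log(\mu_0/\eta)=\mathcal O(n)$.*

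*Proof.* Let $n=6d+1$ be large. Take the sequence $w^0,\dots,w^N$ of Theorem 2.3 with $l=2^d-1$, but with $\log\mu_0=16^n$, as Proposition 4.3 allows. Then $N\le2^n$, and for $k\ge1$ all products $x_is_i$ lie in $[\exp(-2^n),1]$.

Add a variable with zero column and unit cost. This does not change $\bar\chi_A$, and the new dual slack is $1$. Give the new variable the values $\xi_0=\mu_0$ and $\xi_k=\exp(-(N+1-k)4^n)$ for $k\ge1$. The AS direction is unchanged in the old coordinates.

The first point remains central with the same $\mu$ and $\varepsilon$, so the first step remains admissible. For $k\ge1$, the gaps change by a relative amount of at most $\exp(2^n-4^n)$. This is absorbed by the margin between $1-\sqrt{\beta/n}$ and $1-\sqrt{\beta/(n+1)}$, and the second term of the minimum in (2.2) stays above $1$.

In the enlarged problem, $|\Phi(w^k)+\log\xi_k|\le3^n$ for $k\ge1$, and $\Phi(w^0)\ge16^n$. So $\Phi$ decreases by at least $1$ in every step. Take $\eta=\mu(w^N)$. ∎

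## 5. Proofs of the upper bounds.

The three parts of Theorem 2.6 have a common proof. We show that $\varepsilon(w)$ is small unless $\mu(w)$ is close to one of a few values, and then count iterations.

**DEFINITION.** Let $C\ge1$. A finite set $\mathcal S$ of positive numbers is *$C$-critical* for $w$ if $\varepsilon(w)^2\le C/K$ for every $K\ge1$ such that $\mathcal S$ does not meet the interval $(\mu/K,K\mu)$.

### 5.1. Counting iterations.

The following lemma isolates the doubling argument of [13, Lemma 4.10].

**LEMMA 5.1.** *If a set with at most $p\ge1$ elements is $C$-critical for every point of an admissible sequence, then the iteration count is*

$$\mathcal O\big(p\sqrt n\log(nC)+\min\{p\log\Lambda,\Lambda\}\big),\qquad\Lambda\equiv\log(\mu_0/\eta).$$

*Proof.* We may assume that the set $\mathcal S$ is nonempty. It suffices to count the indices $k$ with $\mu_{k+1}>\eta$. Let $r_k$ be the distance from $\log\mu_k$ to $\log\mathcal S$, and let $D=\log(nC/\beta^2)>2$. By (2.2),

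$$\log\mu_k-\log\mu_{k+1}\ge\max\big\{\sqrt{\beta/n},\ (r_k-D)/2\big\}.$$

Hence at most $p(1+4D\sqrt{n/\beta})$ indices have $r_k\le2D$.

At every other index, $\log\mu$ decreases by at least $r_k/4>1$. So there are at most $\Lambda$ such indices, and each has $4<r_k\le4\Lambda$. Group them by the nearest point of $\log\mathcal S$ and by the side of that point on which $\log\mu_k$ lies. In a group above the point, each $r_k$ is at most $3/4$ of the preceding one. In a group below it, each is at least $5/4$ of the preceding one. Every group therefore has $\mathcal O(\log\Lambda)$ members. ∎

### 5.2. Arbitrary iterates and the Turing machine model.

In this subsection, basic solutions need not be feasible.

**LEMMA 5.2.** *Let $\mathcal S$ consist of the nonzero numbers $|u_iv_i|$, where $u$ is a primal basic solution, $v$ is the slack vector of a dual basic solution, and $i$ is any index. Then $\mathcal S$ is $n^2$-critical for every strictly feasible $w$.*

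*Proof.* Suppose that $\varepsilon=\varepsilon(w)>0$, and let $i$ attain the maximum in (2.1). Let $Q$ be the set of $u$ such that $Au=b$, $ux^{\rm a}\ge0$, and $u_j=0$ whenever $x_j^{\rm a}=0$. By Lemma 2.1, every $u\in Q$ satisfies

$$\sum_j\delta_j^2u_jx_j^{\rm a}=\|\delta x^{\rm a}\|^2\le n\mu,$$

and all terms of this sum are nonnegative. So $Q$ is a polytope containing $x^{\rm a}$. Its vertices are basic solutions, and one of them has $|u_i|\ge|x_i^{\rm a}|$. For this vertex,

$$\varepsilon\le|Rx_i|\le\frac{\delta_i|u_i|}{\sqrt\mu}\le\frac n{|Rx_i|}\le\frac n\varepsilon .$$

The same argument in $c+{\rm Im}(A^T)$ gives a dual basic slack $v$ with $\varepsilon\le\delta_i^{-1}|v_i|/\sqrt\mu\le n/\varepsilon$. Multiplying, we get $\varepsilon^2\le|u_iv_i|/\mu\le n^2/\varepsilon^2$, which proves the claim. ∎

The next statement is a simple form of the principle behind Goemans's lemma [15]. By Propositions 3.1 and 3.4, it becomes false if $\Delta_A$ is replaced by $\bar\chi_A$.

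**LEMMA 5.3.** *If $A$ is integral, there are at most $n$ positive numbers such that the absolute value of every nonzero coordinate of a primal basic solution is within a factor $(n\Delta_A)^{n+1}$ of one of them. The same holds for dual basic slacks.*

*Proof.* Let $\mathcal Z$ be the set of $z\in\mathbb Z^n$ with $\|z\|_\infty\le\Delta_A$. In the primal case fix $a$ with $Aa=b$, and in the dual case let $a=c$. By Cramer's rule, each coordinate in question equals $z^Ta/\det A_B$ for some $z\in\mathcal Z$, and $1\le|\det A_B|\le\Delta_A$.

Choose $z^1,\dots,z^n\in\mathcal Z$ successively, with $z^r$ minimizing $|z^Ta|$ outside the span of its predecessors. The numbers $\alpha_r=|(z^r)^Ta|$ are nondecreasing.

For $0\ne z\in\mathcal Z$, let $r$ be the least index with $z\in{\rm span}(z^1,\dots,z^r)$. Then $|z^Ta|\ge\alpha_r$. By Cramer's rule, the coefficients of $z$ in this basis have absolute value at most $(n\Delta_A)^n$, so $|z^Ta|\le n(n\Delta_A)^n\alpha_r$. The positive $\alpha_r$ are therefore the required numbers. ∎

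### 5.3. Iterates that admit an AS step.

The proof below compares the central path with elementary vectors. This idea comes from the analysis of the max central path in [2, 5].

**LEMMA 5.4.** *Let $(x^*,y^*,s^*)$ be optimal, and let $\mathcal S$ consist of the positive products $x_j^*s_k^*$. Suppose that $w$ is strictly feasible and that $x+\theta\Delta x\ge0$ and $s+\theta\Delta s\ge0$ for some $\theta\in(0,1]$. Then $\mathcal S$ is $C$-critical for $w$, with $C=32n^{10}\kappa^3/\theta^2$.*

*Proof.* Suppose that $\mathcal S$ does not meet $(\mu/K,K\mu)$, and put $\Gamma=2n^3\kappa$. Since $\varepsilon(w)^2\le n$, we may assume $K>n\Gamma$.

Let $(\tilde x,\tilde s)$ be the central point with parameter $\mu$. Every feasible $(x',s')$ satisfies $\tilde s^Tx'+\tilde x^Ts'=(x')^Ts'+n\mu$. Hence

$$x\le2n\tilde x,\qquad s\le2n\tilde s,\qquad x^*\le n\tilde x,\qquad s^*\le n\tilde s. \tag{5.1}$$

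*Step 1. Each $\tilde x_i$ is within a factor $\Gamma$ of some positive $x_j^*$, or of some $\mu/s_k^*$ with $s_k^*>0$.*

If $x_i^*\ge\tilde x_i/2$, take $j=i$. Otherwise, Proposition 2.2(b) applied to $\tilde x-x^*$ gives an elementary $h$ with $\tilde x_i/(2n)\le h_i\le\tilde x_i$. All its nonzero entries have absolute value in $[\tilde x_i/(2n\kappa),\kappa\tilde x_i]$. From $(\tilde s-s^*)^Th=0$ we get

$$\frac\mu{2n}\le\tilde s_ih_i\le\sum_{h_j<0}\tilde s_j|h_j|+\sum_{h_k>0}s_k^*h_k .$$

Some term on the right is at least $\mu/(2n^2)$. If it is in the first sum, then

$$|h_j|\le x_j^*\le n\tilde x_j\le2n^3|h_j|.$$

If it is in the second, then

$$h_k/n\le\tilde x_k/n\le\mu/s_k^*\le2n^2h_k.$$

This proves the claim. Let $\mathcal B$ be the set of indices for which the first alternative of the claim holds, and let $\mathcal N$ be its complement.

*Step 2. The two sets have separated scales.*

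For $i\in\mathcal B$ and $l\in\mathcal N$, the ratio $\tilde x_i/\tilde x_l$ is within a factor $\Gamma^2$ of an element of $\mathcal S/\mu$. Therefore

$$\max\{\tilde x_i/\tilde x_l,\ \tilde x_l/\tilde x_i\}\ge K/\Gamma^2. \tag{5.2}$$

For $l\in\mathcal N$, the ratio $x_l^*/\tilde x_l$ is zero or within a factor $\Gamma$ of an element of $\mathcal S/\mu$. By (5.1), that element is at most $n\Gamma<K$, and so it is at most $1/K$. The same reasoning applies to $s_i^*/\tilde s_i=s_i^*\tilde x_i/\mu$ for $i\in\mathcal B$. Thus

$$x_{\mathcal N}^*\le(\Gamma/K)\tilde x_{\mathcal N},\qquad s_{\mathcal B}^*\le(\Gamma/K)\tilde s_{\mathcal B}. \tag{5.3}$$

*Step 3. If $p\in{\rm Ker}(A)$, $q\in{\rm Im}(A^T)$, $|p|\le\tilde x$, and $|q|\le\tilde s$, then*

$$|p_{\mathcal B}^Tq_{\mathcal B}|=|p_{\mathcal N}^Tq_{\mathcal N}|\le n^2\kappa\Gamma^2\mu/K. \tag{5.4}$$

Let $h$ be an elementary vector in a decomposition of $p$ as in Proposition 2.2(b). Let $i$ minimize $\tilde x_i$ over its support, so that $\|h\|_\infty\le\kappa\tilde x_i$. For every $l$ in the support on the other side of the partition from $i$, (5.2) gives

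$$|h_lq_l|\le\kappa\mu\,\tilde x_i/\tilde x_l\le\kappa\Gamma^2\mu/K.$$

Sum over that side, use $h^Tq=0$, and then sum over the at most $n$ vectors $h$.

*Step 4. The residual is small.*

The ratios $\Delta x_i/x_i$ and $\Delta s_i/s_i$ are at least $-1/\theta$ and add up to $-1$. So both have absolute value at most $1/\theta$. Also $x^{\rm a}/x=-\Delta s/s$. With (5.1), we obtain

$$|\Delta s|\le(2n/\theta)\tilde s,\qquad|x^{\rm a}-x^*|\le(3n/\theta)\tilde x.$$

By Lemma 2.1(a), (5.3), and (5.4),

$$\mu\|Rx_{\mathcal N}\|^2=-(x^{\rm a}-x^*)_{\mathcal N}^T\Delta s_{\mathcal N}-(x_{\mathcal N}^*)^T\Delta s_{\mathcal N}\le\Big(\frac{6n^4\kappa\Gamma^2}{\theta^2}+\frac{2n^2\Gamma}\theta\Big)\frac\mu K\le\frac{C\mu}K .$$

Exchanging the primal and dual roles gives $\|Rs_{\mathcal B}\|^2\le C/K$. Finally, $\varepsilon(w)\le\max\{\|Rx_{\mathcal N}\|,\|Rs_{\mathcal B}\|\}$. ∎

*Proof of Theorem* 2.6. We apply Lemma 5.1 three times.

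(a) Lemma 5.2 gives $p\le n4^n$ and $C=n^2$.

(b) By Lemma 5.3, every element of the set in Lemma 5.2 is within a factor $(n\Delta_A)^{2n+2}$ of one of at most $n^2$ products. These products form a critical set with $C=n^2(n\Delta_A)^{2n+2}$.

(c) Lemma 5.4 gives $p\le n^2$ and $\log C=\mathcal O(\log(n\bar\chi_A/\theta))$. Admissibility, the duality gaps, and the hypothesis on $\theta$ are unchanged by positive column scalings. So $\bar\chi_A$ may be replaced by $\bar\chi_A^*$. ∎

## 6. Concluding remarks.

The gap reduction (2.2) implies a bound of the form (1.3) with $\Delta_A$ for integral matrices. It implies (1.3) itself when the iterates admit AS steps of inverse polynomial length. Without either assumption, the coefficient of the doubly logarithmic term is $2^{\Theta(n)}$ in the worst case, even if $\log\bar\chi_A=\mathcal O(n\log n)$. We have not considered the broader, informal conjecture in [13] about all superlinearly convergent algorithms.

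Three quantitative questions remain. First, the coefficient just mentioned lies between $2^{(n-7)/6}$, for the dimensions in Theorem 2.4, and $\mathcal O(n4^n)$. We do not know the correct base. Second, in the neighborhood $xs\ge\gamma\mu e$, our lower and upper bounds have the coefficients $\sqrt n$ and $n^{2.5}$ in front of $\log(1/\gamma)$. Third, when $\bar\chi_A$ itself is polynomial in $n$, Proposition 3.1 gives ladders of height $2^{\Omega(\sqrt n)}$. It would be interesting to know whether height $2^{\Omega(n)}$ is possible in that case.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, SIAM J. Comput. (2025); arXiv:2206.08810.

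[3] M. Ben-Or, S. Goldwasser, and A. Wigderson, *Completeness theorems for non-cryptographic fault-tolerant distributed computation*, in Proceedings of the 20th ACM Symposium on Theory of Computing, 1988, pp. 1–10.

[4] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, in Proceedings of the 52nd ACM Symposium on Theory of Computing, 2020; arXiv:1912.06252.

[5] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column*, in Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

[6] D. Dadush, H. Ma, B. Natura, and L. A. Végh, *Trust region interior point methods: Optimal $\ell_2$- and faster wide-neighborhood path following*, preprint, homepages.cwi.nl/~dadush/papers/trust-region.pdf.

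[7] D. Dadush, B. Natura, and L. A. Végh, *Revisiting Tardos's framework for linear programming: Faster exact solutions using approximate solvers*, in Proceedings of the 61st IEEE Symposium on Foundations of Computer Science, 2020; arXiv:2009.04942.

[8] F. Ekbatani, B. Natura, and L. A. Végh, *Circuit imbalance measures and linear programming*, in Surveys in Combinatorics 2022, Cambridge University Press, 2022; arXiv:2108.03616.

[9] A. Frank and É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization*, Combinatorica, 7 (1987), pp. 49–65.

[10] G. Lan, R. D. C. Monteiro, and T. Tsuchiya, *A polynomial predictor-corrector trust-region algorithm for linear programming*, SIAM J. Optim., 19 (2009), pp. 1918–1946.

[11] N. Megiddo and M. Shub, *Boundary behavior of interior point algorithms in linear programming*, Math. Oper. Res., 14 (1989), pp. 97–146.

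[12] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964–981.

[13] R. D. C. Monteiro and T. Tsuchiya, *A new iteration-complexity bound for the MTY predictor-corrector algorithm*, SIAM J. Optim., 15 (2004), pp. 319–347.

[14] N. Nisan and A. Wigderson, *Lower bounds on arithmetic circuits via partial derivatives*, Comput. Complexity, 6 (1997), pp. 217–234.

[15] T. Radzik, *Fractional combinatorial optimization*, in Handbook of Combinatorial Optimization, Vol. 1, Kluwer, 1998, pp. 429–478.

[16] A. Shamir, *How to share a secret*, Comm. ACM, 22 (1979), pp. 612–613.

[17] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986), pp. 250–256.

[18] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.
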